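# Reweighted Low-Rank Factorization by Balancing: A Short Proof and the Exact Range of the Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract**—The factorization theorem of Chen et al. expresses the reweighted nuclear norm of a matrix as a minimum of reweighted Frobenius norms of two factors. We give a short, self-contained proof that uses no majorization, determinants, or singular value inequalities for products. It takes one derivative at the minimizer of an auxiliary penalty. The theorem was stated for all exponents $0<p\le1$, with a smoothing constant $\varepsilon>0$. We prove it for $1/5\le p\le1$, and show that it is false for every $p<1/5$, already for $2\times2$ matrices. The same argument recovers the whole range $0<p\le1$ in two settings: when the weights are frozen at the values determined by the product, and when $\varepsilon$ is sufficiently small relative to its nonzero singular values. The tensor version follows slice by slice.

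**Index Terms**—Low-rank recovery, matrix and tensor factorization, reweighted nuclear norm, balanced factorization.

## I. INTRODUCTION

Low-rank recovery restores a degraded image by penalizing its singular values. The reweighted nuclear norm [2] suits this task because it shrinks large singular values less than small ones, but minimizing it requires repeated singular value decompositions (SVDs) of the whole image. Chen et al. [1] avoid this cost by moving the penalty to two thin factors. Their matrix and tensor models rest on a factorization theorem [1, Theorem 1], which is the subject of this paper.

The prototype of such theorems writes the nuclear norm as a minimum of squared Frobenius norms [3]. Shang et al. [4] obtain analogues for the Schatten exponents $1/2$ and $2/3$, and Xu et al. [5] treat general exponents. Concave and weighted penalties are factorized in [6], [7] through the column norms of the factors. Qin and Zhang [8] handle prescribed weight matrices by optimization on the Stiefel manifold. The identity in [1] differs from these in that its weights depend on the ordered singular values of both factors.

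The shortest earlier route that we know to such an identity has two stages. Horn's inequalities [9] compare the partial products of singular values, and Weyl's majorization lemma [10] converts products into sums. Arguments of this kind are used for Schatten quasi-norms in [5] and, recently, in [11]. The proof in [1] itself is in supplementary material that we have not seen, so we take the Horn–Weyl route as our benchmark.

We use instead the principle that a factorization of least cost is balanced. This principle is due to Kempf and Ness [12] and, in systems theory, to Helmke [13]. It is familiar for Frobenius penalties in low-rank optimization [14]. The work closest to ours is that of Lindsey and Menon [15], who use geometric invariant theory to treat square full-rank products under Schatten-$q$ penalties with $1<q<\infty$. Our observation is that a scalar inequality removes the coupling in the weights of [1], after which an elementary balancing argument works for all sizes and ranks. This gives three results.

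1) We prove the matrix and tensor factorization theorems of [1] for $1/5\le p\le1$, and identify all minimizers.

2) We prove the same identities for all $0<p\le1$ when the weights are frozen at the values determined by the product.

3) We show that the statement in [1] fails for every $0<p<1/5$, so the range in 1) cannot be enlarged. For these exponents it remains true if all nonzero singular values are at least $\kappa\varepsilon$, where $\kappa$ depends only on $p$.

Section II fixes the definitions, and Section III contains the proof. Section IV compares it with the classical route and treats small exponents. Section V gives a numerical example, and Section VI concludes.

*Notations*—All matrices are real. The singular values $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$ are padded with zeros. For a positive semidefinite $A=Q\,\mathrm{diag}(\alpha_i)Q^T$ with $Q$ orthogonal, we write $\varphi(A)=Q\,\mathrm{diag}(\varphi(\alpha_i))Q^T$. Given $r\ge\mathrm{rank}(X)$, a *factorization* of $X\in\mathbb R^{n_1\times n_2}$ is a pair $U\in\mathbb R^{n_1\times r}$, $V\in\mathbb R^{r\times n_2}$ with $UV=X$. It is *balanced* if $U^TU=VV^T$.

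## II. PROBLEM FORMULATION

### A. Single Channel Images

Fix $c>0$, $\varepsilon>0$ and $0<p\le1$. For $t\ge0$, put
$$w(t)=c(t+\varepsilon)^{p-1},\qquad f(t)=t\,w(t).$$
The reweighted nuclear norm is $\|X\|_{w,*}=\sum_i f(\sigma_i(X))$. Given an observation $Y$, a binary mask $M$ and $\lambda>0$, the restoration model is
$$\min_X\ \lambda\|X\|_{w,*}+\|M\odot(X-Y)\|_1, \tag{1}$$
where $\odot$ is the entrywise product. In [1], the penalty is replaced by
$$\Phi(U,V)=\frac12\big(\|U\|_{w,F}^2+\|V\|_{w,F}^2\big)=\sum_{i=1}^r w_i\,\frac{\sigma_i^2(U)+\sigma_i^2(V)}2 .$$
We consider two allocations of the weights.

- The *adaptive* weights are $w_i=w(\sigma_i(U)\sigma_i(V))$. These are the weights of [1, Theorem 1].
- The *frozen* weights are $w_i=w(\sigma_i(X))$. They stay constant as $(U,V)$ ranges over the factorizations of $X$.

### B. Multichannel Images

For $\mathcal X\in\mathbb R^{n_1\times n_2\times n_3}$, let $\bar X^{(k)}$ be the $k$th frontal slice of its discrete cosine transform (DCT) along mode 3. The tensor product $\mathcal X=\mathcal U\star\mathcal V$ means that $\bar X^{(k)}=\bar U^{(k)}\bar V^{(k)}$ for all $k$. The tubal rank is $\max_k\mathrm{rank}(\bar X^{(k)})$. The penalties of [1] are averages over the slices:
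$$\|\mathcal X\|_{w,*}=\frac1{n_3}\sum_{k=1}^{n_3}\|\bar X^{(k)}\|_{w,*},\qquad \Phi(\mathcal U,\mathcal V)=\frac1{n_3}\sum_{k=1}^{n_3}\Phi(\bar U^{(k)},\bar V^{(k)}).$$

## III. BILINEAR FACTORIZATION BY BALANCING

### A. Matrix Factorization

**Theorem 1:** Suppose that either

(a) the weights are adaptive and $1/5\le p\le1$, or

(b) the weights are frozen and $0<p\le1$.

Then every $X\in\mathbb R^{n_1\times n_2}$ with $\mathrm{rank}(X)\le r$ satisfies
$$\|X\|_{w,*}=\min_{U,V:\,X=UV}\ \frac12\big(\|U\|_{w,F}^2+\|V\|_{w,F}^2\big), \tag{2}$$
and the minimizers are exactly the balanced factorizations.

A balanced factorization always exists. From a compact SVD $X=L\Sigma R^T$, take $U=L\Sigma^{1/2}$ and $V=\Sigma^{1/2}R^T$, padded with zero columns and rows. For any balanced factorization we have $X^TX=V^T(VV^T)V=(V^TV)^2$, and therefore
$$\sigma_i^2(U)=\sigma_i^2(V)=\sigma_i(X). \tag{3}$$
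At such a pair the two allocations coincide and $\Phi(U,V)=\|X\|_{w,*}$, whatever the value of $p$. The lower bound comes from the following lemma.

**Lemma 1:** Let $\varphi:[0,\infty)\to[0,\infty)$ be differentiable and concave, with $\varphi(t)\to\infty$ as $t\to\infty$. Put $h(t)=t\varphi'(t)$. Then
$$G(U,V)=\tfrac12\big[\mathrm{tr}\,\varphi(U^TU)+\mathrm{tr}\,\varphi(VV^T)\big]$$
attains a minimum over the factorizations of $X$, and every minimizer satisfies
$$h(U^TU)=h(VV^T). \tag{4}$$
If $h$ is injective, the minimum is $\sum_{i=1}^r\varphi(\sigma_i(X))$ and every minimizer is balanced.

*Proof:* The factorizations form a nonempty closed set, and $G$ is continuous with bounded sublevel sets. Hence a minimizer exists. Let $(U,V)$ be any minimizer, and put
$$A=U^TU,\qquad B=VV^T,\qquad H=h(B)-h(A).$$

We use the tangent bound known as Klein's inequality (see [16]): for positive semidefinite $C$ and $C'$,
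$$\mathrm{tr}\,\varphi(C')-\mathrm{tr}\,\varphi(C)\le\mathrm{tr}\big[\varphi'(C)(C'-C)\big]. \tag{5}$$
To verify it, take orthonormal eigenbases $(q_i)$ of $C$ and $(q'_j)$ of $C'$, with eigenvalues $\alpha_i$ and $\beta_j$. Multiply $\varphi(\beta_j)-\varphi(\alpha_i)\le\varphi'(\alpha_i)(\beta_j-\alpha_i)$ by $(q_i^Tq'_j)^2$ and sum over $i,j$.

The pair $(Ue^{sH},e^{-sH}V)$ is again a factorization of $X$. Since $H$ is symmetric, it replaces $A$ by $A+s(HA+AH)+O(s^2)$ and $B$ by $B-s(HB+BH)+O(s^2)$. By minimality and (5),
$$0\le G(Ue^{sH},e^{-sH}V)-G(U,V)\le s\,\mathrm{tr}\big[H\big(h(A)-h(B)\big)\big]+O(s^2)=-s\|H\|_F^2+O(s^2).$$
Dividing by $s$ and letting $s\downarrow0$ gives $H=0$, which is (4). If $h$ is injective, applying $h^{-1}$ to (4) gives $A=B$, and (3) gives the value of the minimum. ∎

*Proof of Theorem 1:* Take any factorization, and write $x_i=\sigma_i(X)$ and $m_i=\frac12(\sigma_i^2(U)+\sigma_i^2(V))$ for $1\le i\le r$. If $\varphi$ is as in Lemma 1 with $h$ injective, then concavity and the lemma give
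$$\sum_i\varphi(m_i)\ \ge\ G(U,V)\ \ge\ \sum_i\varphi(x_i). \tag{6}$$
The second inequality is strict unless $(U,V)$ is balanced.

(a) Take $\varphi=f$, which is nonnegative and tends to infinity. Differentiation gives $f'(t)=c(t+\varepsilon)^{p-2}(pt+\varepsilon)$ and
$$f''(t)=-c(1-p)(t+\varepsilon)^{p-3}(pt+2\varepsilon)\le0,$$
$$h'(t)=c(t+\varepsilon)^{p-3}\big[(pt-\varepsilon)^2+(5p-1)\varepsilon t\big]. \tag{7}$$
Thus $f$ is concave, and $h$ is strictly increasing when $p\ge1/5$. Since $\sigma_i(U)\sigma_i(V)\le m_i$ and $w$ is nonincreasing, (6) yields
$$\Phi(U,V)\ \ge\ \sum_i w(m_i)m_i\ =\ \sum_i f(m_i)\ \ge\ \|X\|_{w,*}. \tag{8}$$

(b) Take the concave function $\varphi(t)=(c/p)(t+\varepsilon)^p$. Then $\varphi'=w$, and $h=f$ is strictly increasing for every $0<p\le1$. The tangent bound at $x_i$ and (6) yield
$$\Phi(U,V)-\|X\|_{w,*}=\sum_i\varphi'(x_i)(m_i-x_i)\ \ge\ \sum_i\big[\varphi(m_i)-\varphi(x_i)\big]\ \ge\ 0 .$$

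In both cases the bound is strict for unbalanced factorizations, and balanced ones attain it by (3). ∎

**Corollary 1:** Let the weights be adaptive and $1/5\le p\le1$. Suppose that (1) has a solution $X^\star$ of rank at most $r$. If $(U^\star,V^\star)$ solves
$$\min_{U,V}\ \lambda\Phi(U,V)+\|M\odot(UV-Y)\|_1, \tag{9}$$
then $U^\star V^\star$ solves (1).

*Proof:* Let $J$ and $\tilde J$ be the objectives of (1) and (9), and let $(U,V)$ be a balanced factorization of $X^\star$. By Theorem 1,
$$J(U^\star V^\star)\le\tilde J(U^\star,V^\star)\le\tilde J(U,V)=J(X^\star).\qquad∎$$

### B. Tensor Factorization

**Theorem 2:** Assume (a) or (b) of Theorem 1, with the weights allocated slice by slice. If $\mathcal X\in\mathbb R^{n_1\times n_2\times n_3}$ has tubal rank at most $r$, then
$$\|\mathcal X\|_{w,*}=\min_{\mathcal X=\mathcal U\star\mathcal V}\Phi(\mathcal U,\mathcal V),$$
where $\mathcal U\in\mathbb R^{n_1\times r\times n_3}$ and $\mathcal V\in\mathbb R^{r\times n_2\times n_3}$. The minimum is attained exactly when every pair $(\bar U^{(k)},\bar V^{(k)})$ is balanced.

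*Proof:* The DCT is a real invertible linear map, so the pairs $(\bar U^{(k)},\bar V^{(k)})$ range independently over the factorizations of the slices $\bar X^{(k)}$. Apply Theorem 1 to each slice and average. ∎

The tensor form of Corollary 1 follows from the same chain of inequalities, again for adaptive weights and $1/5\le p\le1$.

## IV. ANALYSIS

### A. Comparison With the Majorization Route

The classical route first establishes
$$\prod_{i\le k}\sigma_i(UV)\le\prod_{i\le k}\sigma_i(U)\sigma_i(V),\qquad k=1,\dots,r,$$
by compound matrices or determinant estimates. It then takes logarithms, with a separate argument for zero singular values. Finally, it proves and applies a majorization lemma for the function $s\mapsto\varphi(e^s)$. The outcome is Horn's theorem [9], which implies the inequalities in (6). We therefore do not claim (6) as new. Quoting Horn's theorem, however, leaves all of the matrix analysis inside the citation.

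Lemma 1 replaces these stages by one first-order condition. Beyond calculus and compactness, it uses only the spectral theorem and the SVD. It needs no partial products, no induction, and no separate treatment of singular or rectangular matrices. It also gives the equality case at no extra cost. Moreover, (4) holds even when $h$ is not injective, which lets us treat small exponents.

### B. Exponents Below $1/5$

For $\varphi=f$ and $p<1/5$, formula (7) gives $h'(\varepsilon/p)<0$. The identity (2) then fails, but only because of singular values on the scale of $\varepsilon$.

**Theorem 3:** Let the weights be adaptive and $0<p<1/5$.

1. If $\min\{n_1,n_2,r\}\ge2$, then for all $c,\varepsilon>0$ there is a rank-two matrix $X$ with a factorization satisfying $\Phi(U,V)<\|X\|_{w,*}$.

2. There is a constant $\kappa>0$, depending only on $p$, with the following property. If $\mathrm{rank}(X)\le r$ and exactly $k$ singular values of $X$ lie in $(0,\kappa\varepsilon)$, then
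$$0\le\|X\|_{w,*}-\inf_{X=UV}\Phi(U,V)\le kc(\kappa\varepsilon)^p .$$
In particular, (2) holds when $k=0$. For each fixed $X$, it therefore holds for all sufficiently small $\varepsilon$.

*Proof:* See the Appendix. ∎

The size condition in part 1 is necessary. If $\mathrm{rank}(X)\le1$, then for every $0<p\le1$ we have $\Phi(U,V)\ge f(\sigma_1(U)\sigma_1(V))\ge f(\sigma_1(X))=\|X\|_{w,*}$. Consequently, with adaptive weights, (2) holds for all $X$ of rank at most $r$ if and only if $p\ge1/5$ or $\min\{n_1,n_2,r\}=1$.

## V. NUMERICAL EXAMPLE

Take $p=0.1$, $c=\varepsilon=1$, $U=\mathrm{diag}(4,2)$ and $V=\mathrm{diag}(2,4)$, so that $X=8I_2$. Both factors have singular values $(4,2)$. With adaptive weights,
$$\Phi(U,V)=16\cdot17^{-0.9}+4\cdot5^{-0.9}\approx2.189,\qquad \|X\|_{w,*}=16\cdot9^{-0.9}\approx2.215,$$
so (2) fails. With frozen weights, $\Phi(U,V)=20\cdot9^{-0.9}\approx2.768$, in agreement with Theorem 1(b). The exponents $p=0.5$ and $p=0.8$ used for the main experiments of [1] are covered by Theorem 1(a).

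## VI. CONCLUSION

The factorization theorem for the reweighted nuclear norm follows from scalar concavity and the first-order condition $h(U^TU)=h(VV^T)$. With the adaptive weights of [1], it holds for matrices of all sizes exactly when $1/5\le p\le1$. For smaller positive $p$ it is false as stated, but it holds after freezing the weights, or when $\varepsilon$ is sufficiently small for the given matrix.

## APPENDIX: PROOF OF THEOREM 3

Throughout, $\varphi=f$ and $h(t)=tf'(t)$.

*Part 1.* Put $\tau=\varepsilon/p$, and consider
$$X=\tau I_2,\qquad U_s=\sqrt\tau\,\mathrm{diag}(e^{s/2},e^{-s/2}),\qquad V_s=\sqrt\tau\,\mathrm{diag}(e^{-s/2},e^{s/2}),$$
padded with zeros to the required sizes. Then $U_sV_s=X$, and the two factors have the same ordered singular values. Hence
$$\Phi(U_s,V_s)=f(\tau e^s)+f(\tau e^{-s}).$$
At $s=0$ this equals $\|X\|_{w,*}$. Its derivative in $s$ is $h(\tau e^s)-h(\tau e^{-s})$, which is negative for small $s>0$ because $h'(\tau)<0$ by (7).

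*Part 2.* The bracket in (7) equals $t(p^2t-\varepsilon)+3p\varepsilon t+\varepsilon^2$, so $h$ is strictly increasing on $[\varepsilon/p^2,\infty)$. Also $h(t)\ge pf(t)\to\infty$. Choose $\theta>\varepsilon/p^2$ such that $h(\theta)$ exceeds the maximum of $h$ on $[0,\varepsilon/p^2]$. The function $t\mapsto h(\varepsilon t)/(c\varepsilon^p)$ depends only on $p$, so we may take $\theta=\kappa\varepsilon$ with $\kappa$ depending only on $p$. For every $t\ge\theta$, the function $h$ takes the value $h(t)$ only at $t$.

Let $(U,V)$ minimize $G$, and put $A=U^TU$ and $B=VV^T$. By (4), for every $t\ge\theta$,
$$\ker(A-tI)=\ker\big(h(A)-h(t)I\big)=\ker\big(h(B)-h(t)I\big)=\ker(B-tI).$$
Thus, in a common orthonormal basis, $A=D\oplus A_0$ and $B=D\oplus B_0$. Here $D$ is diagonal with diagonal entries at least $\theta$, while $A_0$ and $B_0$ have spectral norm less than $\theta$. Either block may be empty.

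The nonzero eigenvalues of $X^TX=V^TAV$ are, with multiplicity, those of $AB=D^2\oplus A_0B_0$. The eigenvalues of $A_0B_0$ have modulus less than $\theta^2$. Hence the diagonal entries of $D$ are exactly the singular values of $X$ that are at least $\theta$.

The first inequalities in (8) and (6) give $\Phi\ge G$ for every $0<p\le1$. Since $0\le f(t)\le ct^p$, we conclude that
$$\inf\Phi\ \ge\ \min G\ \ge\ \mathrm{tr}\,f(D)=\sum_{i:\,\sigma_i(X)\ge\theta}f(\sigma_i(X))\ \ge\ \|X\|_{w,*}-kc\theta^p .$$
Finally, a balanced factorization has $\Phi=\|X\|_{w,*}$. This proves the other inequality, and shows that the infimum is attained when $k=0$. ∎
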